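# Deterministic P2P Streaming under Churn without the R/(C−R) Delay Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

A server streams live data to $n$ peers, each with upload capacity $C$ and at most $\Delta$ upload links. In every time slot an adversary may remove any set of peers whose connected pieces have at most $K$ members. For this setting, Bojja Venkatakrishnan and Viswanath gave a deterministic distributed algorithm with constant repair time and steady state delay about $\log_2 n+2R/(C-R)$ at rate $R<C$. They argued that a term of order $R/(C-R)$ is unavoidable.

We remove this term, using a constant amount of memory per peer and a constant number of control rounds per slot. Our algorithm maintains spanning distribution trees for any rate $R\le C$ and any $\Delta\ge2$. Their depth is at most $\log_\Delta n+3$ in the steady state, which is within three hops of optimal. For any fixed $\varepsilon>0$, it is at most $(1+\varepsilon)\log_\Delta n+3$ in *every* slot, however long the churn lasts. No deterministic tree-based algorithm in this model achieves $\varepsilon=0$.

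A second algorithm loses no data at all, not even data in transit through departing peers. It works at any rate $R<C$, and its delay bound is logarithmic in the peak population and independent of $R$. It needs $\Delta$ large in terms of $K$, a server $3(K+1)$ times as strong as a peer, and at least $\Delta^2C/(C-R)$ peers.

## 1. Introduction

A peer-to-peer (P2P) streaming system delivers a live stream from one server to $n$ peers by having the peers relay it to each other. Each peer can upload at rate $C$ over at most $\Delta$ links, and knows only a few other peers. If the membership never changes, several multicast trees with different interior nodes give both a high rate and a logarithmic delay. The difficulty is churn. A departing peer cuts off everything below it, and the trees must be mended quickly by peers that see only their own surroundings.

Bojja Venkatakrishnan and Viswanath [1] studied an adversary that may remove, in each slot, any set of peers whose connected pieces have at most $K$ members. Such a set can be a constant fraction of the network. They gave a deterministic distributed algorithm that restores connectivity in constant time. Their main theorem bounds its steady state delay at rate $R<C$ by

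$$\log_2(n+1)+\frac{2R}{C-R}+\log_2\Big(1-\frac RC\Big)-2. \tag{1}$$

The algorithm uses $\lceil R/(C-R)\rceil+1$ links per peer, so both the degree and the delay bound diverge as $R\to C$. No delay bound is given while the churn continues. The same paper proves a lower bound containing the term $R/(2(C-R))$, and concludes that continuous playback must cost a delay of this order.

That lower bound charges $i-1$ permanent backup links for each peer with $i$ children in a tree. We avoid this cost by replicating the information needed for repair. Peers form clusters of constant size, and the clusters jointly maintain a balanced tree. All levels of this tree are repaired in parallel, so new departures never have to wait for an earlier repair to reach the root.

### 1.1 Our Results

All results refer to the model of Section 2, in which a slot contains $r$ rounds of control messages and each party stores at most $M$ addresses. We write $n(t)$ for the number of peers in slot $t$. As in [1], the delay of a set of distribution trees is their largest depth.

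**Theorem 1.** *Fix $\Delta\ge2$, $K\ge1$ and $\varepsilon\in(0,1]$. There is a deterministic distributed algorithm, with $M=(K\Delta)^{O(1/\varepsilon)}$ and $r$ an absolute constant, that supports every rate $R\le C$. In every slot it provides $\Delta$ spanning trees rooted at the server, each carrying rate $R/\Delta$.*

1. *In every slot $t$ the delay is at most $(1+\varepsilon)\log_\Delta n(t)+3$.*
2. *If the churn stops, the trees become constant after finitely many slots, and the delay is then at most $\log_\Delta n+3$.*

Compared with (1), the term $2R/(C-R)$ disappears and the base of the logarithm rises from 2 to $\Delta$. The full rate $R=C$ is allowed, even with two links per peer, and the delay is bounded during churn. The cost is more memory and control traffic. Our $M$ is independent of $n$ and $R$, but at the same degree it is much larger than the $K\lceil R/(C-R)\rceil$ addresses used in [1].

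Like the repair guarantee of [1, Proposition 3], Theorem 1 says that every peer is connected at full rate after each repair. It does not account for data that is in transit when the trees change. Our second result does.

**Theorem 2.** *For every $K\ge1$ there is a $\Delta_0$ such that the following holds for all $\Delta\ge\Delta_0$ and $R\in(0,C)$. Put*

$$\beta=\Big\lfloor\frac{\Delta}{400(K+1)^2}\Big\rfloor,\qquad \delta=\frac{C-R}{C+R}.$$

*Suppose that the server has capacity $3(K+1)C$ and $(K+1)\Delta$ links, that the stream starts in slot 1, and that $n(t)\ge\Delta^2C/(C-R)$ for all $t\ge0$. Then there is a deterministic distributed algorithm, with $M=\Delta^{O(1)}C/(C-R)$ and $r$ an absolute constant, that loses no data. Every peer present in slot $g$ receives all the data generated in that slot within*

$$3+\max_{0\le t<g}\big\{\log_\beta n(t)-\delta(g-t)\big\} \tag{2}$$

*slots, unless it departs first.*

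The bound (2) is at most $\log_\beta n_{\max}+3$, where $n_{\max}$ is the peak population so far. If the population settles at $n$, it is eventually at most $\log_\beta n+3$. This algorithm may change its links in every slot.

For fixed $K$ and $\Delta$, and $n$ of order $C/(C-R)$, Theorem 2 gives lossless streaming with delay $O(\log\frac{C}{C-R})$. Under its assumptions, therefore, continuous playback does not cost a delay of order $R/(C-R)$. This does not contradict the lower bound of [1], because our algorithms do not keep the backup links that its proof assumes.

Finally, both parts of Theorem 1 have the best possible form.

**Theorem 3.** *Consider a deterministic tree-based algorithm with constant $M$ and $r$, in which the server and the peers have at most $\Delta\ge2$ links each. Its delay is always at least $\lfloor\log_\Delta n(t)\rfloor$. Moreover, there is an $\eta=\eta(M,r)>0$ such that, even for $K=1$, the adversary can force a delay of at least $(1+\eta)\log_\Delta n(t)$ with $n(t)$ arbitrarily large.*

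### 1.2 Related Work

| Reference | Maintenance | Rate | Delay |
|---|---|---|---|
| [7] | Randomized | $R<C$ | $O(\log n)$ with high probability; the constant grows as $R\to C$ |
| [8] | Randomized | $R\le C$ | $O(\log n)$ with high probability, for all but $o(n)$ peers |
| [1] | Deterministic | $R<C$ | Equation (1) in the steady state |
| Theorem 1 | Deterministic | $R\le C$ | $\log_\Delta n+3$ in the steady state; $(1+\varepsilon)\log_\Delta n+3$ always |

*Table 1. Distributed streaming algorithms with bounded degree.*

High rate and logarithmic depth are well understood for a fixed set of peers. Interior-disjoint trees are used in SplitStream [2] and by Chow et al. [3], and trees of clusters by Liu et al. [4]. Nguyen et al. [5] build a bounded-degree mesh, managed by supernodes, in which spare capacity at the leaves serves interior peers. Section 4.3 uses these ideas, and we claim no novelty for the static problem. Among randomized distributed algorithms, Zhu and Hajek [6] balance trees by sampling, while Kim and Srikant use random Hamiltonian cycles [7] and random regular digraphs [8].

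Several ingredients of our maintenance algorithm come from elsewhere. Hierarchies of bounded-size clusters appear in NICE [9] and ZIGZAG [10]. Pipelined repairs that travel up a balanced tree are due to Paul, Vishkin and Wagener [11]. The Forgiving Tree [12] lets leaves simulate internal nodes and repairs one deletion at a time in constant time; a similar pairing of leaves with branching nodes occurs in [1]. Groups of peers act as reliable virtual nodes in [13] and [14]. Those overlays have at least logarithmic degree, and they do not address streaming rate.

## 2. System Model

We use the model of [1] and make the order of events within a slot explicit. The server never departs. Each party, including the server, stores at most $M$ addresses. Two parties are *contacts* if each stores the address of the other. A slot has three steps.

1. **Churn.** An adversary that sees the whole state removes a set of peers without warning. Every connected component of this set in the overlay of the previous slot has at most $K$ peers. Then at most one newcomer arrives. It becomes a contact of a surviving peer chosen by the adversary, or of the server if no peer is left.
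2. **Control.** There are $r$ synchronous rounds of messages between contacts. A message holds a number of addresses and counters that does not depend on $n$.
3. **Data.** Each peer uploads at most $C$ units over at most $\Delta$ links to contacts. A link may be idle. These links, with directions ignored, form the overlay of the slot.

Only upload links belong to the overlay, so storing more addresses does not restrict the adversary. Data is a divisible flow and is not coded. Data received in one slot can be forwarded from the next slot on. Except in Theorem 2, the server has the same upload limits as a peer.

The number $r$ is the repair time, and we assume that it fits in one slot. The analysis in [1, Proposition 3] likewise treats each repair as complete before the next departures, although its repair is shorter than ours.

An algorithm is *tree-based* if in each slot it distributes the stream over spanning trees rooted at the server, and each peer records its parent in each tree. Depth includes the hop from the server. We write $[m]=\{1,\dots,m\}$.

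## 3. Overview of the Structure

Both algorithms maintain a *hierarchy*. This is an ordered rooted tree whose leaves are the peers, all on level 0. The root is on level $H\ge1$. Nodes on level 1 are called *clusters*, and the *degree* of a node is its number of children.

The hierarchy has an integer parameter $\lambda\ge2$. Each level $k\ge1$ has integer parameters

$$\ell_k\ge2,\qquad a_k=\lambda\ell_k,\qquad b_k\ge2a_k .$$

All levels $k\ge2$ share the same values $\ell,a,b$. A node on level $k$ is *regular* if its degree lies in $[a_k,b_k]$. It is *loose* if its degree lies in the wider range $[\ell_k,2b_k]$. We maintain two properties.

**Property 1.** At the end of each slot:

- (i) all non-root nodes above level 0 are loose, and those on level 1 or on an even level are regular;
- (ii) the root has degree at most $b_H$, and at least 2 if $H\ge2$.

**Property 2.** In each churn step, every non-root cluster keeps at least $\ell_1$ members.

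Property 2 will follow from the way the upload links connect each cluster.

The upper nodes of the hierarchy are simulated by clusters. Let $\operatorname{last}(x)$ be the rightmost cluster in the subtree of $x$. If $x$ is above level 1 and has children $y_1,\dots,y_d$, its *helpers* are $\operatorname{last}(y_1),\dots,\operatorname{last}(y_{d-1})$. The first helper is the *host* of $x$. A cluster is its own host.

The rightmost cluster of the hierarchy helps no node. Every other cluster helps exactly one, namely its lowest common ancestor with the next cluster.

## 4. Algorithm

### 4.1 Regrouping

The only balancing operation redistributes the grandchildren of a node among new children. It uses one bit per node, called its *mark*, which is meant to identify completely filled subtrees. Peers are always marked. Marks may be out of date, and they matter only for the steady state bound.

Let $x$ be on level $k+1\ge2$, with degree $d$ and $N$ grandchildren. It *regroups* as follows.

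1. **Sort.** Leave the last grandchild in place. Among the others, move the marked ones in front of the unmarked ones, keeping the order within each class. Each grandchild takes its subtree along.
2. **Cut.** Let $q=\lceil N/b_k\rceil$ if $x$ is the root, and $q=\max\{\ell,\lceil N/b_k\rceil\}$ otherwise. If $q=1$, put all the grandchildren under one new node, which replaces $x$ as the root. If $q\ge2$, cut them into $q$ consecutive groups with sizes in $[a_k,b_k]$, choosing the lexicographically largest vector of sizes. These groups become the new children of $x$. A new child is marked exactly when it has $b_k$ children, all marked.
3. **Split.** If $x$ is the root and $q>b$, split it into two unmarked halves under a new root.

**Lemma 1.** *Suppose that the children of $x$ are loose, and that $x$ is either regular or a root with $2\le d\le b$. Then the cut exists and $q\le2d$. All new non-root nodes are regular. If $x$ is not the root it ends up loose; otherwise Property 1(ii) holds afterwards.*

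*Proof.* For $q\ge2$ we need $qa_k\le N\le qb_k$. The upper bound holds by the choice of $q$. If $q=\lceil N/b_k\rceil\ge2$, then

$$N>(q-1)b_k\ge2(q-1)a_k\ge qa_k .$$

Otherwise $q=\ell$ and $x$ is regular, so $N\ge a\ell_k=\lambda\ell\ell_k=qa_k$.

We have $N\le2b_kd$, and $\ell\le d$ for a non-root node. Hence $q\le2d\le2b$, and a non-root $x$ ends up loose. If the root splits, its halves have degrees between $b/2\ge a$ and $b$. If $q=1$, the new root has degree $N\in[2,b_k]$. ∎

Regrouping thus moves an imbalance up one level without making it worse.

### 4.2 Peer Churn

In every slot the hierarchy is updated in three steps.

- **Membership.** Delete the departed peers, and add the newcomer to the cluster of the peer it approached. If the root is a cluster with more than $b_1$ members, split it into two halves under a new root.
- **Pass 1.** All nodes on levels $2,4,6,\dots$ regroup simultaneously.
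- **Pass 2.** All nodes on levels $3,5,7,\dots$ regroup simultaneously.

A regrouping treats the grandchildren as indivisible and does not alter the mark of the node performing it. The regroupings of one pass therefore commute.

**Proposition 1.** *If Property 1 holds at the end of a slot and Property 2 holds in the next churn step, then Property 1 holds at the end of the next slot.*

*Proof.* We describe the non-root nodes, since Lemma 1 handles the root. After the membership step, the odd levels are loose and the even levels are regular. Lemma 1 therefore applies throughout Pass 1, which leaves the odd levels regular and the even levels loose. It then applies throughout Pass 2, which leaves the even levels regular and levels $3,5,\dots$ loose. Pass 2 does not change any cluster. ∎

**Proposition 2.** *Under the same hypotheses, the update can be carried out with an absolute constant number of control rounds and $M=b_1b^{O(1)}$ addresses. The same resources suffice to compute the links of Section 4.3 or of Section 6.*

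The proof is in Appendix A. Its main point is that the sort leaves the last grandchild in place, so a regrouping never changes which cluster helps a distant ancestor.

### 4.3 Distribution Trees

For Theorem 1 all levels have the same parameters:

$$\lambda=2K\Delta,\qquad b=\Delta^j,\qquad \ell=\lfloor b/(2\lambda)\rfloor,\qquad a=\lambda\ell .$$

Here $j\ge2$ is the least integer for which $\ell\ge2$ and

$$j+1\le(1+\varepsilon)\log_\Delta\ell. \tag{3}$$

Since $\ell\ge b/(4\lambda)$ whenever $b\ge2\lambda$, this gives $b=(K\Delta)^{O(1/\varepsilon)}$.

The stream is divided into $\Delta$ equal substreams, and each link carries one of them. Inside a cluster we use the following construction, proved in Appendix B.

**Lemma 2.** *For any $p\ge1$ peers there are $\Delta$ directed trees with the following properties. Each tree is rooted at one of the peers, and spans all of them and one extra leaf, its* outlet. *Each peer has total out-degree $\Delta$. Each tree has depth at most $\max\{2,\lceil\log_\Delta p\rceil\}$.*

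Replace each hierarchy node above level 1, of degree $d$ say, by an ordered tree with $d$ leaves, height at most $\lceil\log_\Delta d\rceil$, and internal degrees in $[2,\Delta]$. To obtain such a tree, take the leftmost $d$ leaves of a complete $\Delta$-ary tree and suppress the nodes with one child. We call the result the *skeleton*. Its leaves are the clusters.

Define the helpers of a skeleton node as in Section 3. Again each cluster helps at most one node. The first $\Delta$ members of the first helper of a skeleton node are its *relays*, one for each substream. The members of a cluster that are not relays form its *body*, to which we apply Lemma 2.

The $i$-th *entry* of an internal skeleton node is its $i$-th relay. The $i$-th entry of a cluster is the root of the $i$-th tree on its body. Substream $i$ travels as follows.

- The server sends it to the $i$-th entry of the skeleton root.
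- At a skeleton node with $c$ children, relay $i$ sends it to the $i$-th entries of the children, and to $\Delta-c$ of the other relays of the node.
- The remaining $c-1$ relays of that node receive it as the outlets of the $i$-th trees of its $c-1$ helpers.
- In each body it follows the $i$-th tree of Lemma 2. The outlet of the rightmost cluster is unused.

Every peer has exactly one parent for substream $i$ and is reached from the server. A relay uses $\Delta$ links, all for its own substream. A body member uses at most $\Delta$ links, and the server uses $\Delta$. So every party uploads at most $R\le C$.

Clusters have at most $\Delta^j$ members. If the skeleton has height $P$, the delay therefore satisfies

$$D\le P+j+1. \tag{4}$$

## 5. Proof of Theorem 1

**Proposition 3.** *With the parameters of Section 4.3, suppose that the churn stops. After finitely many slots the hierarchy no longer changes, and all degrees are at most $b$. If $H\ge2$ and the root then has degree $d$, we have $n\ge(d-1)b^{H-1}/2$.*

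*Proof.* **The degrees settle.** We claim, for each $k$, that from some time on all non-root nodes on level $k$ are regular and every regrouping on a level at most $k$ has $q=d$. For $k=1$ this follows from Property 1 and Lemma 1.

Assume the claim for $k$. Then no root on a level at most $k$ is split or removed. So the number of nodes on level $k$ changes only through regroupings on level $k+1$. These have $N\le db$, and hence $q\le d$. The number of nodes on level $k$ can decrease only finitely often, after which $q=d$ on level $k+1$. The non-root nodes on level $k+1$ are replaced by regular nodes in each slot, and from then on they keep their degrees. This proves the claim for $k+1$. Since $H\le1+\log_2n$, the claim eventually holds on all levels.

**The marks become correct.** Call a node on level $k$ *full* if it has $b^k$ leaves. All degrees are now at most $b$, so a node above level 0 is full exactly when it has $b$ children, all full. The set of leaves below a node does not change during its lifetime. By induction on the level, a non-root node is eventually marked exactly when it is full.

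**The order settles.** Let $w_k$ be the sequence of degrees on level $k$, read from left to right. Its length is now fixed. Apply the regroupings of each pass one at a time.

A sort is a series of exchanges, each moving a full subtree to the left of a non-full one. In each affected $w_k$, such an exchange moves a block consisting of the largest symbol $b$ to the left. This cannot decrease $w_k$ lexicographically. A cut replaces an admissible vector of sizes by the largest one, so it cannot decrease any $w_k$ either.

Hence all the $w_k$ are eventually constant. They determine the shape of the hierarchy, and so also which positions hold full nodes. A nontrivial sort would change these positions. From then on every sort is trivial, and every cut reproduces the existing children.

**The final shape.** Let $x$ be above level 1, with degree $d$ and $N$ grandchildren. We have $q=d$, and $d\ge a>\ell$ unless $x$ is the root. Thus $d=\lceil N/b\rceil$, so

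$$N>(d-1)b\ge(d-2)b+2a. \tag{5}$$

The lexicographically largest cut therefore gives degree $b$ to the first $d-2$ children.

We show by induction on the level that all grandchildren of $x$ but the last two are full, and hence that all children but the last two are full. On level 2 the grandchildren are peers, which are full. On a higher level, the last child of $x$ has at least $a\ge4$ children, and by induction the third from last of these is full. Since the sort is trivial, all earlier grandchildren of $x$ are full too.

At the root, (5) now gives

$$n\ge(N-2)b^{H-2}\ge\big((d-1)b-1\big)b^{H-2}\ge(d-1)b^{H-1}/2. \qquad ∎$$

*Proof of Theorem 1.* We first verify Property 2, assuming Property 1 in the previous slot. The body of a non-root cluster has at least $a-\Delta$ members, and the overlay contains a spanning tree of it with out-degrees at most $\Delta$.

Suppose that $\sigma$ members of the body survive. The departed members form at most $\Delta\sigma+1$ components of this tree, because the top of each component is the root or a child of a survivor. Each component has at most $K$ members. Therefore

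$$\lambda\ell=a\le\Delta+\sigma+K(\Delta\sigma+1)<2K\Delta(\sigma+1)=\lambda(\sigma+1),$$

and so $\sigma\ge\ell$. By Proposition 1, both properties hold in every slot. Proposition 2 gives the bounds on $M$ and $r$.

If $H=1$, Lemma 2 gives $D\le\log_\Delta n+3$. So let $H\ge2$, and let the root have degree $d$.

In every slot, the non-root degrees lie between $\ell$ and $2b\le\Delta^{j+1}$. Thus $n\ge d\ell^{H-1}$ and $P\le\lceil\log_\Delta d\rceil+(j+1)(H-2)$. By (3) and (4),

$$D\le1+\log_\Delta d+(j+1)(H-1)\le1+(1+\varepsilon)\log_\Delta n .$$

In the steady state all degrees are at most $\Delta^j$. Also $\lceil\log_\Delta d\rceil\le1+\log_\Delta(d-1)$. By (4) and Proposition 3,

$$D\le2+\log_\Delta\big((d-1)b^{H-1}\big)\le2+\log_\Delta(2n)\le\log_\Delta n+3. \qquad ∎$$

## 6. Streaming without Loss

We now prove Theorem 2. A packet held by $K+1$ consecutive peers of an overlay path survives the next churn step. The obstacle is the cost of such replication when $R$ is close to $C$. If some peers hold more undelivered data than others, the adversary can remove exactly those peers, and replacing their copies uses capacity that we do not have.

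We therefore give every peer the same number of early packets, and let it keep them until they are due. Apart from a small overhead, each survivor then needs exactly one slot's worth of data per slot, whoever has departed.

### 6.1 Layout

Let $L=K+1$, $\kappa=32L$ and $m=130L^2\beta$. Friedman's theorem [15] states that, for fixed even $\kappa\ge4$, all nontrivial eigenvalues of a random simple $\kappa$-regular graph on $m$ vertices have absolute value at most $2\sqrt{\kappa-1}+o(1)$, with probability tending to one as $m\to\infty$.

We can therefore choose $\Delta_0$ so that, for $\Delta\ge\Delta_0$, we have $\beta\ge4L$ and there is a simple $\kappa$-regular graph $X$ on $[m]$ whose eigenvalues, other than the top one, have absolute value at most $2\sqrt\kappa$. Fix such an $X$.

Let $h\ge2$ be the least integer with $\beta^{h-1}\ge2/\delta$, and let $s=L\beta^{h-1}$. The hierarchy has parameters

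$$\lambda=L,\qquad(\ell_1,a_1,b_1)=(ms/L,\ ms,\ 2ms),\qquad(\ell,a,b)=(\beta,\ L\beta,\ 2L\beta).$$

By the minimality of $h$, we have $b_1<4mL\beta/\delta<\Delta^2C/(C-R)\le n(t)$. So the root is never a cluster from slot 0 on.

The members of each cluster are joined in order by a path of idle links. A *run* is a set of consecutive members. Any run of $Lx$ members, with $x$ an integer, has at least $x$ survivors. This proves Property 2, so Propositions 1 and 2 apply. Before the stream starts, the hierarchy is maintained with these links alone.

Divide each cluster into $m$ runs of nearly equal size, called *segments*. Each has between $s$ and $2s$ members. Segment $i$ is divided further into

- a run $Z_i$ of $L$ members;
- runs $A_{i,k}$ of $L\beta^{h-k}$ members, for $2\le k\le h$;
- a run $A_{i,1}$ containing the rest.

The first two kinds occupy at most $3L\beta^{h-2}$ places. Hence $A_{i,1}$ has at least $L(\beta-3)\beta^{h-2}\ge s/2$ members, and at least $s/(2L)$ of them survive a churn step.

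Put $R'=(R+C)/2$, so that $C=(1+\delta)R'$ and $R=(1-\delta)R'$. In each slot one *batch* of $R'$ units is *due*. A batch consists of $m$ equal packets, so a peer can upload $(1+\delta)m$ packets per slot. In slot $t$, we write $(i,k)$ for packet $i$ of the batch due in slot $t+k$.

**Property 3.** At the end of each slot:

- (i) every member of segment $i$ holds $(i',1)$ for each neighbor $i'$ of $i$ in $X$;
- (ii) every member of $A_{i,k}$ holds $(i,k)$, and every member of $Z_i$ holds $(i,1)$;
- (iii) if a cluster hosts a node on level $k\ge2$, the members of its run $Z_i$ also hold $(i,h+k-1)$.

We call the packets in (i) and (ii) the *stock* of a peer. Every stock consists of exactly $\kappa+1$ distinct packets.

### 6.2 Transfers

We use two lemmas, proved in Appendix B. Below, *old* refers to the end of the previous slot and *new* to the end of the current one.

**Lemma 3.** *Let the old height be $H$. There are at most three new nodes on levels $H$ and above. Each new node on a level $1\le k<H$ can be assigned an old node on level $k+1$, its* feeder, *so that no old node feeds more than $4b$ new ones.*

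**Lemma 4.** *Let $x_i$ and $y_i$, for $i\in[m]$, be positive numbers with $\sum x_i\ge\sum y_i$, $\max x_i\le4L\min x_i$ and $\max y_i\le2\min y_i$. Then there are $f_{ii'}\ge0$, nonzero only when $i$ and $i'$ are adjacent in $X$, such that $\sum_{i'}f_{ii'}\le x_i$ and $\sum_if_{ii'}=y_{i'}$.*

**Proposition 4.** *Suppose that Property 3 held in slot $t-1$, and that the server has the batches due in slots $t,\dots,t+h+H(t)-1$. Then in slot $t$ every survivor can obtain the whole due batch, and Property 3 can be restored, within the limits of Theorem 2.*

*Proof.* A *pool* is the set of peers below an old level-2 node after the membership step. Suppose that a pool has $d$ old clusters, $q$ new clusters and $\sigma$ survivors. Property 2 and Lemma 1 give

$$\sigma\ge dm\beta^{h-1},\qquad d/(2L)\le q\le2d. \tag{6}$$

**Seating.** Propositions 1 and 2 do not depend on how a level-2 node orders its peers. We choose the order so that the survivors of the old runs $A_{i,k+1}$ lie in new runs $A_{i,k}$, for $1\le k<h$. There are at most $dL\beta^{h-k-1}$ such survivors and at least $qL\beta^{h-k}/2$ such places. By (6) and $\beta\ge4L$, they fit. All other peers take the remaining places in any fixed order.

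The packet called $(i,k+1)$ in the previous slot is now called $(i,k)$. So each packet of a survivor's old stock is either due or in its new stock. To hold the due batch and its new stock, a survivor therefore needs exactly

$$m+(\kappa+1)-(\kappa+1)=m \tag{7}$$

further packets. The newcomer needs only its stock of $\kappa+1$ packets. There are three kinds of transfers.

**(a) Down the hierarchy.** For each new node on level $k\ge1$ and each $i$, the packet $(i,h+k-1)$ must reach $L$ peers. These form the run $A_{i,h}$ if $k=1$, and the run $Z_i$ of the host otherwise.

If the node has a feeder, then the old run $Z_i$ of the feeder's host holds this packet. The first survivor of that run sends it. A cluster hosts at most one node above level 1, so this survivor sends at most $4bL=8L^2\beta\le m$ packets.

The server supplies the at most three nodes without a feeder. This takes rate at most $3LR'\le3LC$ and at most $3Lm\le L\Delta$ links.

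**(b) The rest of the stocks.** For $1\le k<h$, the packet $(i,k)$ belongs to at most $2(\kappa+1)qL\beta^{h-k}$ new stocks in the pool. For $k=1$, this counts $\kappa+1$ segments of size at most $2s$ in each new cluster.

The packet is held by at least $d\beta^{h-k-1}$ survivors of the old runs $A_{i,k+1}$. They share the missing copies evenly. By (6), each sends at most $4(\kappa+1)L\beta\le m$ packets.

No peer sends in both (a) and (b), and the members of the old runs $A_{i,1}$ send in neither.

**(c) The due batch.** Let $x_i$ be the total remaining capacity of the survivors of the old segments numbered $i$ in the pool. There are at most $2ds$ of these survivors, and at least $ds/(2L)$ of them have sent nothing. Hence $\max x_i\le4L\min x_i$.

Let $y_i$ be the number of survivors whose old stock lacks the due packet $i$. At most $2(\kappa+1)ds$ survivors have that packet in stock. This is at most $\sigma/2$, by (6) and $m\ge4(\kappa+1)L$. Hence $\sigma/2\le y_i\le\sigma$.

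Let $U$ be the number of packets that the pool sends in (b). In (a) it has at most $dm$ senders, which send at most $dm^2$ packets. Using (7),

$$\sum_i x_i\ge(1+\delta)m\sigma-U-dm^2,\qquad\sum_i y_i\le m\sigma+\kappa+1-U .$$

By (6) and the choice of $h$, we have $\delta m\sigma\ge2dm^2\ge dm^2+\kappa+1$. So $\sum x_i\ge\sum y_i$, and Lemma 4 applies.

Every survivor of an old segment $i$ holds the due packet $i'$ for each neighbor $i'$ of $i$. Divide $f_{ii'}$ among these survivors in proportion to their remaining capacities. For each $i'$, lay the $y_{i'}$ required copies of packet $i'$ end to end, and give each sender an interval whose length is its share. The sender transmits the corresponding fragments. This delivers the whole batch and respects every capacity.

**Links.** An interval of length $z$ meets at most $z+2$ copies, and each peer has at most $\kappa$ intervals. Including (a), (b) and its path link, a peer uses at most

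$$(1+\delta)m+2\kappa+1\le3m\le\Delta$$

links. ∎

### 6.3 Proof of Theorem 2

It remains to fill the batches. Let $u^*(t)=t+h+H(t)-1$. The server keeps a first-in first-out queue.

In slot $t\ge1$ the server adds the $R$ new units to the queue. It then *seals*, in order, all unsealed batches due in slots up to $u^*(t)$. Each takes up to $R'$ units from the queue, and is padded if the queue runs out. The server keeps a sealed batch until it is due.

The batches due up to $u^*(0)$ are sealed in slot 0 and contain only padding, so Property 3 holds trivially at the start. By Proposition 4, every survivor receives every batch in its due slot.

By Property 1, $n(t)\ge2\ell_1\beta^{H(t)-2}\ge\beta^{h+H(t)-2}$. Thus

$$h+H(t)\le\log_\beta n(t)+2. \tag{8}$$

Consider data generated in slot $g$ and placed in the batch due in slot $u$. We have $u>u^*(g-1)>g$, so every peer present from slot $g$ to slot $u$ receives it.

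Let $u_0<u$ be the last earlier due slot whose batch contains padding, and let that batch be sealed in slot $t$. The queue was then empty, so $t<g$. The batches due strictly between $u_0$ and $u$ are filled with data from slots $t+1,\dots,g$. Hence $(u-u_0-1)R'\le(g-t)R$. Since $u_0\le u^*(t)$, the delay satisfies

$$u-g+1\le h+H(t)+1-\delta(g-t).$$

Together with (8), this proves (2). Proposition 2 gives the bound on $r$, and $M=b_1b^{O(1)}\le\Delta^{O(1)}C/(C-R)$. ∎

## 7. Converse

The idea is to shrink the population far away from one long path, so that the peers on the path cannot notice.

*Proof of Theorem 3.* A tree of depth $D$ contains at most $\Delta+\dots+\Delta^D<\Delta^{D+1}$ peers. Hence $D\ge\lfloor\log_\Delta n\rfloor$.

For the second claim, let $n$ peers arrive one at a time. Then run

$$J=\Big\lfloor\frac{\ln n}{2(r+1)\ln(M+1)}\Big\rfloor$$

further slots without churn. Counting each data step as a round, these slots have $\rho=(r+1)J$ rounds. At the end, some tree contains a path from the server through $p=\lfloor\log_\Delta n\rfloor$ peers.

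Let $I_\rho$ consist of the server and these $p$ peers. Going backwards, obtain $I_{\tau-1}$ from $I_\tau$ by adding every party whose address is stored by a member of $I_\tau$ at the start of round $\tau$. Then

$$|I_0|\le(p+1)(M+1)^\rho\le(p+1)\sqrt n .$$

Now repeat the last $J$ slots with departures. In each slot, remove a maximum independent set of the overlay among the peers outside $I_0$. This is allowed for $K=1$.

What a party receives in a round depends only on its own state and the states of the parties whose addresses it stores. By induction on $\tau$, the members of $I_\tau$ have the same states after round $\tau$ in both executions. So the path is present at the end of the second execution, and the delay is at least $p$.

Links join contacts, so the overlay has maximum degree at most $M$. Each slot therefore removes at least a fraction $1/(M+1)$ of the peers outside $I_0$. Put

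$$\eta=\frac1{2(r+1)(M+1)\ln(M+1)}<\frac12 .$$

The final population $n'$ satisfies

$$p\le n'\le(p+1)\sqrt n+ne^{-J/(M+1)}=O(n^{1-\eta}).$$

Thus $n'\to\infty$ as $n\to\infty$. For large $n$,

$$(1+\eta)\log_\Delta n'\le(1-\eta^2)\log_\Delta n+O(1)\le p. \qquad ∎$$

## 8. Conclusion

Deterministic constant-time repair is compatible with the full streaming rate and a steady state delay within three hops of optimal. During churn, tree-based algorithms must lose a constant factor in delay, and more memory brings this factor arbitrarily close to one. With a large enough degree and population, and a moderately stronger server, lossless delivery is also possible at every rate below capacity without an $R/(C-R)$ term in the delay.

Three questions remain open. We have not determined the least memory needed for Theorem 1, nor bounded the time it takes to reach the steady state. We also do not know whether Theorem 2 holds for small degrees or with a server of capacity $C$.

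## Appendix A. Distributed Implementation

*Proof of Proposition 2.* **Stored state.** The *record* of a node above level 0 contains its level and its mark. It also contains the ordered member lists of its host, its helpers, and the hosts of its parent and children, where these exist. The record of the root contains the server's address.

Every member of a host stores the record. The members of a cluster also store the member list of the host of the node they help. The server stores the member list of the root's host.

Let $\Gamma$ be the graph on the clusters and the server in which two vertices are adjacent if they store each other's addresses. Its degree is $O(b)$. The hosts of a parent and a child are equal or adjacent in $\Gamma$. The same is true of the host and any helper of one node.

**Membership.** In one round every survivor greets its contacts, and the peer approached by the newcomer announces it. In a second round that peer gives the newcomer a copy of its state. Everyone now knows the current members of its own cluster and of the adjacent ones.

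By Property 2 each non-root cluster has a survivor. So no record is lost, and every edge of $\Gamma$ can still carry messages. If the root is a cluster, the server knows all its members and can perform the update itself.

**A pass is local.** The new clusters below a level-2 node are determined by the records of that node and its children. All but the last help only that node, or the nodes that replace it in a split. We identify the last new cluster with the last old one, whose duties it inherits.

With this convention, a pass preserves $\operatorname{last}(x)$ for every regrouping node $x$. This follows by induction on the level, because the sort leaves the last grandchild in place.

Now let $x$ regroup on a level at least 3, and let its grandchildren be $z_1,\dots,z_N$. Together, the helpers of $x$ and of its children are exactly

$$\operatorname{last}(z_1),\dots,\operatorname{last}(z_{N-1}).$$

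This holds both before and after the pass. If the root is split or removed, read $x$ afterwards as the nodes that replace it. Which of these clusters helps which new node is determined by the old records of $x$, its children and its grandchildren. The new members of each such cluster are determined by the records of its own old parent and siblings. A root that does not regroup keeps its helpers.

Associate each node present after the pass with itself if it existed before, and otherwise with the node whose regrouping created it. We have shown that its helpers, and their members, are determined within a bounded distance in $\Gamma$ of the old host of the associated node. For a parent and a child, the associated nodes are at distance at most two in the old hierarchy.

Hence there is an absolute constant $c$ with the following property. Everything that a peer stores after a pass is determined by the ball of radius $c$ around its cluster before the pass, and names only parties in that ball. Applying this twice gives the same statement for the whole update, with a larger absolute constant.

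**The links are local.** In Section 4.3, the helpers of a skeleton node are helpers of the hierarchy node from which it came. So every link is determined by new records within a bounded distance of both its ends.

In Section 6, transfers (b) and (c) stay inside a pool. In (a), the proof of Lemma 3 chooses each feeder to be the old node whose regrouping led to the new node, or one of its old children. The nodes supplied by the server are within two levels of the new root. So all transfers are determined by old and new records within a bounded distance. Every choice is made by a fixed rule.

It therefore suffices to flood the records and the membership changes along $\Gamma$ for an absolute constant number of rounds. Each party then computes its new state and its links, and both ends of a link obtain the same answer. The flooded ball has $b^{O(1)}$ clusters of at most $2b_1$ members each. This bounds the memory and the message length by $b_1b^{O(1)}$ addresses and counters. ∎

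## Appendix B. Proofs

*Proof of Lemma 2.* List the $p\Delta$ available links peer by peer, and cut the list into $\Delta$ intervals of length $p$. Tree $i$ uses the links of interval $i$. Every peer that appears in this interval has $\Delta$ links in it, except for at most two *partial* peers.

Order all $p$ peers by nonincreasing number of links in the interval, and put the outlet last. The first peer is the root. Attach each later vertex to the earliest peer that has an unused link. The first $k$ peers have at least $k$ links in total, so each parent precedes its child. This gives a tree that uses all $p$ links, and depth is nondecreasing along the order.

Let $e=\max\{2,\lceil\log_\Delta p\rceil\}$, and suppose that some vertex has depth $e+1$. Its parent has a link, and so do all earlier peers. If one of those earlier peers is partial, then so is every peer from it up to the parent. As there are at most two partial peers, all peers of depth at most $e-1$ have $\Delta$ children, except possibly the last one, which has at least one.

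So there are $\Delta^{e-1}$ vertices of depth $e-1$, and at least $\Delta^e-\Delta+1$ of depth $e$. Adding the root and the vertex of depth $e+1$ gives at least $\Delta^e+3>p+1$ vertices, a contradiction. ∎

*Proof of Lemma 3.* If the root splits in Pass 1, the new root has between $b+1$ and $2b$ grandchildren, so it keeps exactly two children in Pass 2. Thus the root splits at most once in a slot. There are therefore at most two new nodes on level $H$, at most one on level $H+1$, and none higher.

Consider a new node $z$ on a level $1\le k<H$. It was created by the cut of a node $y$ on level $k+1$, or it is a half of such a node. The second case occurs only if the old root $y$ is removed in Pass 1 and its replacement splits in Pass 2. Each $y$ accounts for at most $2b$ nodes $z$.

If $y$ is an old node, let it be the feeder of $z$.

Otherwise $y$ is on an odd level below $H$, and was created in Pass 1 by the cut of an old node $x$. Suppose that $x$ had $d$ old children. By Lemma 1 it created at most $2d$ nodes. Distribute these among the old children, at most two to each. The old child that receives $y$ is the feeder of $z$. It was itself replaced in Pass 1 and performed no cut in this slot, so it feeds at most $4b$ nodes in all. ∎

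*Proof of Lemma 4.* Write $x(S)=\sum_{i\in S}x_i$, and define $y(S)$ similarly. By the max-flow min-cut theorem, it suffices to show that $y(S)\le x(\mathcal N(S))$ for each $S\subseteq[m]$, where $\mathcal N(S)$ is the set of neighbors of $S$ in $X$.

Let $W=[m]\setminus\mathcal N(S)$. If $S$ or $W$ is empty, the inequality is immediate. Otherwise both are proper subsets of $[m]$, and no edge joins them.

We use the expander mixing argument [16]. Split the indicator vectors of $S$ and $W$ into their constant parts and the orthogonal remainders. The eigenvalue bound and the Cauchy–Schwarz inequality give

$$\frac{\kappa|S||W|}{m}\le2\sqrt\kappa\,\sqrt{|S|\Big(1-\frac{|S|}m\Big)|W|\Big(1-\frac{|W|}m\Big)} .$$

Since $\kappa=32L$, this says that $8L\,|S||W|\le|\bar S||\bar W|$, where bars denote complements. The hypotheses on the ratios then give

$$y(S)\,x(W)\le y(\bar S)\,x(\bar W).$$

Adding $y(S)x(\bar W)$ to both sides yields $y(S)\,x([m])\le y([m])\,x(\bar W)$. As $y([m])\le x([m])$, we conclude that $y(S)\le x(\bar W)=x(\mathcal N(S))$. ∎
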